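\documentclass[11pt]{elsarticle}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\tol}{\mathtt{tol}}
\renewcommand{\Re}{\mathop{\mathrm{Re}}\nolimits}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Arnoldi residuals and Faber coefficients:\\
       a short proof via the Schwarz lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the Botchev--Knizhnerman bound on the residual of the
Arnoldi approximation to the matrix exponential.  The bound is obtained with its
original constant, for any real matrix and for the Faber coefficients of any
compact convex set, other than a point, that contains the numerical range.  The
proof is carried out in the exterior of this set and consists of the Cauchy
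formula, the Schwarz lemma and one average over a circle.  It does not call on
the Faber expansion theorem or on Beckermann's inequality, and it needs no
boundary regularity and no approximation of the set.  We also show that
residual--time restarting, with the residual controlled on whole time intervals,
terminates if the numerical range lies in the closed right half-plane and the
restart length is at least two.
\end{abstract}

\end{frontmatter}

\section{Introduction}
The Arnoldi method is a standard way to approximate $\exp(-tA)v$ for a large
matrix $A$.  Its accuracy can be judged from the residual in the differential
equation $y'=-Ay$, which is available at little
cost~\cite{CelledoniMoret97,DGK98,BGH13}.  Botchev and Knizhnerman~\cite{ART}
base their residual--time (RT) restarting on this quantity.  Their general
convergence result~\cite[Proposition~1]{ART} bounds the residual by a tail sum of
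the Faber coefficients of $e^{-tz}$ on the numerical range of $A$.

Faber series entered the analysis of the Arnoldi method in~\cite{Knizh91} and
were developed further in~\cite{BR09}.  The proof in~\cite{ART} differentiates
such a series in $t$, substitutes the Arnoldi matrix $H_k$ into it and applies
Beckermann's inequality $\|\Phi_j(H_k)\|\leqslant2$ for the Faber polynomials
$\Phi_j$~\cite{B05}.  The same plan is followed in~\cite{BKT} for the $\varphi$
function.  The shortest derivation we know of is contained in the work of Pozza
and Simoncini~\cite[proof of Theorem~2.3 and Section~3]{PS}.  It avoids the
differentiation, but still quotes the Faber expansion at a matrix argument and
Beckermann's inequality.  That inequality carries the difficulty.  Its proof
in~\cite{BC} integrates a positive double layer potential~\cite{Delyon} along the
boundary of a convex set with the spectrum in its interior, and leaves the
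general case to a limiting argument.  The general case matters here, since the
numerical range of a symmetric matrix has no interior.

In this paper the residual bound is proved in about one page, with neither of the
two quoted results assumed.  The main point is that the boundary need not be
visited.  The positivity which produces the constant~$2$ holds throughout the
exterior of the set, and there it follows from the Schwarz lemma.  Segments,
corners and eigenvalues on the boundary then require no attention.  The bound is
not new, and the devices we use are classical; the contribution is the shorter
route.  The origin of each device is indicated in Section~\ref{sect:cmp}.

Section~\ref{sect:res} contains the notation, the proof of the residual bound
and, for completeness, a proof that RT restarting terminates for accretive
matrices and restart lengths $k\geqslant2$.  In Section~\ref{sect:cmp} the proof
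is compared with the earlier ones, and Section~\ref{sect:fin} concludes the
paper.

\section{Residual analysis}
\label{sect:res}
\subsection{Preliminaries}
All norms are Euclidean and the arithmetic is exact.  Let $A\in\Rr^{n\times n}$,
$0\neq v\in\Rr^n$ and $\beta=\|v\|$.  After $k$ steps the Arnoldi process gives
\begin{equation}
\label{Arn}
AV_k=V_kH_k+h_{k+1,k}v_{k+1}e_k^T,\qquad v=\beta V_ke_1 .
\end{equation}
Here $V_k=[v_1,\dots,v_k]$ has orthonormal columns, $H_k=V_k^TAV_k$ is upper
Hessenberg, $h_{k+1,k}\geqslant0$, and $v_{k+1}$ is a unit vector orthogonal to
$v_1,\dots,v_k$ (the last term is absent if $h_{k+1,k}=0$).  In particular,
$h_{k+1,k}\leqslant\|Av_k\|\leqslant\|A\|$.  The solution $y(t)=\exp(-tA)v$ is
approximated by $y_k(t)=\beta V_k\exp(-tH_k)e_1$.  By~\eqref{Arn}, the residual
$r_k=-y_k'-Ay_k$ equals $\beta(V_kH_k-AV_k)\exp(-tH_k)e_1$, so that
\begin{equation}
\label{rk}
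\|r_k(t)\|=\beta h_{k+1,k}\,\bigl|e_k^T\exp(-tH_k)e_1\bigr| .
\end{equation}

The numerical range $W(A)=\{x^*Ax:\ x\in\Cc^n,\ \|x\|=1\}$ is compact and, by the
Toeplitz--Hausdorff theorem, convex.  It contains $W(H_k)$, because
$u^*H_ku=(V_ku)^*A(V_ku)$, and $W(H_k)$ contains the eigenvalues of $H_k$.

Let $E\subset\Cc$ be a compact convex set with more than one point.  By the
Riemann mapping theorem there is a conformal map
\[
\psi(w)=cw+c_0+c_1w^{-1}+\cdots,\qquad c>0,
\]
of $\{|w|>1\}$ onto $\Cc\setminus E$.  The Faber coefficients of $e^{-tz}$ on $E$,
that is, the coefficients of its Faber series $\sum_jf_j(t)\Phi_j(z)$, are by
definition~\cite{Suetin}
\begin{equation}
\label{fj}
f_j(t)=\frac1{2\pi i}\oint_{|w|=\rho}e^{-t\psi(w)}\,\frac{dw}{w^{j+1}},
\qquad j\geqslant0,
\end{equation}
where $\rho>1$ is arbitrary.  They are $O(\rho^{-j})$, hence absolutely summable.
The polynomials $\Phi_j$ themselves are not needed in the proof.

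\subsection{A bound on the residual by the Faber coefficients}

\begin{proposition}
\label{p:main}
Let $E$ be a compact convex set which has more than one point and contains
$W(H_k)$.  Then, for $k\geqslant1$ and $t\geqslant0$,
\begin{equation}
\label{main}
\|r_k(t)\|\leqslant2\beta h_{k+1,k}\sum_{j=k-1}^{\infty}|f_j(t)|
\leqslant2\beta\|A\|\sum_{j=k-1}^{\infty}|f_j(t)| .
\end{equation}
\end{proposition}

Proposition~1 of~\cite{ART} is the case $E=W(A)$, written there with the tacit
normalization $\beta=1$.  (If $W(A)$ is a point, it has no Faber series; then $A$
is a multiple of the identity and the residual vanishes.)

\begin{proof}
Write $H=H_k$ and let $g_{pq}(w)$ be the entries of the matrix
\[
G(w)=w\psi'(w)\bigl(\psi(w)I-H\bigr)^{-1},\qquad |w|>1 .
\]
The eigenvalues of $H$ lie in $E$, so $G$ is holomorphic, and $G(w)\to I$ as
$w\to\infty$.  Thus $G$ is a power series in $1/w$ with constant term $I$.

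\emph{Step 1: the Cauchy formula.}
Since $H$ is Hessenberg, $e_k^TH^me_1=0$ for $m<k-1$.  Therefore
$e_k^T(\zeta I-H)^{-1}e_1=O(\zeta^{-k})$ at infinity, and
\[
g_{k1}(w)=\sum_{j\geqslant k-1}a_jw^{-j}.
\]
We apply the Cauchy formula for $\exp(-tH)$ on the curve $\zeta=\psi(w)$,
$|w|=\rho>1$, which winds once around $E$.  The series for $g_{k1}$ converges
uniformly on $|w|=\rho$, so~\eqref{fj} gives
\[
e_k^T\exp(-tH)e_1
=\frac1{2\pi i}\oint_{|w|=\rho}e^{-t\psi(w)}g_{k1}(w)\,\frac{dw}{w}
=\sum_{j\geqslant k-1}a_jf_j(t).
\]
In view of~\eqref{rk}, it remains to show that $|a_j|\leqslant2$.  The coefficient
$a_0$ occurs only for $k=1$, and then $a_0=1$.

\emph{Step 2: the Schwarz lemma.}
Let $z\in E$ and $\lambda\geqslant1$.  By convexity, the dilation
$\zeta\mapsto z+\lambda(\zeta-z)$ maps $\Cc\setminus E$ into itself.  Hence
\[
s_\lambda(w)=\psi^{-1}\bigl(z+\lambda(\psi(w)-z)\bigr)
\]
maps $\{|w|>1\}$ holomorphically into itself and fixes infinity.  The Schwarz
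lemma, applied to $\xi\mapsto1/s_\lambda(1/\xi)$, gives
$|s_\lambda(w)|\geqslant|w|=|s_1(w)|$.  So the right derivative of
$\log|s_\lambda(w)|$ at $\lambda=1$ is nonnegative:
\begin{equation}
\label{star}
\Re\frac{\psi(w)-z}{w\psi'(w)}\geqslant0,\qquad |w|>1,\quad z\in E .
\end{equation}
Any $x\in\Cc^k$ is a multiple of $(\psi(w)I-H)u$ for some unit vector $u$.  For
$x=(\psi(w)I-H)u$ we have $x^*G(w)x=w\psi'(w)\,\overline{(\psi(w)-z)}$ with
$z=u^*Hu\in E$.  Thus~\eqref{star} implies
\begin{equation}
\label{pos}
\Re\,x^*G(w)x\geqslant0,\qquad |w|>1,\quad x\in\Cc^k .
\end{equation}

\emph{Step 3: averaging.}
Fix $j\geqslant\max\{1,k-1\}$ and write $a_j=\sigma|a_j|$ with $|\sigma|=1$.  For
$w=\rho e^{i\theta}$ and $x=e_1-\sigma e^{-ij\theta}e_k$,
\[
x^*G(w)x=g_{11}(w)+g_{kk}(w)
-\bar\sigma e^{ij\theta}g_{k1}(w)-\sigma e^{-ij\theta}g_{1k}(w).
\]
Each $g_{pq}$ is a power series in $\rho^{-1}e^{-i\theta}$, so the means of the
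four terms over $\theta\in[0,2\pi]$ are $1$, $1$, $-|a_j|\rho^{-j}$ and $0$.
By~\eqref{pos} their sum is nonnegative.  Hence $|a_j|\leqslant2\rho^j$, and we let
$\rho\to1$.
\end{proof}

\begin{remark}
\label{r:beck}
In Step~3 the vectors $e_1$ and $e_k$ can be replaced by any two unit vectors.
Every coefficient of the series $G(w)$ therefore has norm at most~$2$.  Since
$w\psi'(w)/(\psi(w)-z)=\sum_j\Phi_j(z)w^{-j}$ is the generating function of the
Faber polynomials, these coefficients are the matrices $\Phi_j(H)$.  Steps~2
and~3, which do not use the Hessenberg form, thus also prove Beckermann's
inequality for every matrix $H$ with $W(H)\subset E$.
\end{remark}

\begin{remark}
The proof is unchanged if $e^{-tz}$ is replaced by any entire function.  The
choice $(1-e^{-tz})/z$ gives the residual bound for the $\varphi$ function
in~\cite[Proposition~4.1]{BKT}.
\end{remark}

\subsection{Termination of the restarting}
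The other analytical results of~\cite{ART} are a residual estimate for small $t$
(Lemma~1 there) and the convergence of RT restarting.  Both have short direct
proofs.  In this subsection $A\neq0$ is accretive, that is,
\begin{equation}
\label{fov}
\Re(x^*Ax)\geqslant0,\qquad x\in\Cc^n .
\end{equation}
Then the smallest eigenvalue $\omega_k$ of $\frac12(H_k+H_k^T)$ is nonnegative.

\begin{lemma}
\label{l:small}
If~\eqref{fov} holds and $k\geqslant2$, then for $t\geqslant0$
\[
\|r_k(t)\|\leqslant\beta h_{k+1,k}\|H_k\|\int_0^te^{-s\omega_k}\,ds
\leqslant\beta\|A\|^2t .
\]
\end{lemma}

\begin{proof}
The function $u(s)=\exp(-sH_k)e_1$ satisfies
$(\|u\|^2)'=-2u^TH_ku\leqslant-2\omega_k\|u\|^2$, whence
$\|u(s)\|\leqslant e^{-s\omega_k}$.  Since $e_k^Tu(0)=0$, we have
$e_k^Tu(t)=-\int_0^te_k^TH_ku(s)\,ds$.  Now use~\eqref{rk} and
$\|H_k\|\leqslant\|A\|$.
\end{proof}

The first inequality is that of~\cite[Lemma~1]{ART}, where the integral is written
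as $t\varphi_1(-t\omega_k)$ with $\varphi_1(z)=(e^z-1)/z$.

An RT cycle of length $k$ makes $k$ Arnoldi steps.  It then takes the largest
$\delta$, not exceeding the remaining time, such that $\|r_k(s)\|\leqslant\tol$ for
all $s\in[0,\delta]$, and passes $y_k(\delta)$ to the next cycle as its starting
vector.  A cycle in which the Arnoldi process breaks down has zero residual and is
the last one.  We consider this form of the method; the implementation
in~\cite{ART} only samples the residual on a grid.

\begin{proposition}
\label{p:rt}
Let~\eqref{fov} hold, $k\geqslant2$, $t>0$ and $\tol>0$.  Then RT restarting reaches
the time $t$ in at most $\lceil t\|v\|\,\|A\|^2/\tol\rceil$ cycles, and its result
differs from $\exp(-tA)v$ by at most $t\cdot\tol$ in norm.
\end{proposition}

\begin{proof}
As $\|u(s)\|\leqslant1$ in the last proof, every starting vector has norm at most
$\|v\|$.  By Lemma~\ref{l:small}, every cycle but the last has
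$\delta\geqslant\tol/(\|v\|\,\|A\|^2)$, which bounds the number of cycles.  The pieces
$y_k$ join into a continuous, piecewise smooth function $\tilde y$ with
$\tilde y(0)=v$, whose residual $\tilde r$ has norm at most $\tol$.  Hence
\[
y(t)-\tilde y(t)=\int_0^t\exp(-(t-s)A)\,\tilde r(s)\,ds ,
\]
and the exponential under the integral has norm at most $1$ by~\eqref{fov}.
\end{proof}

\begin{remark}
The restriction $k\geqslant2$ is not stated in~\cite{ART}, but it is necessary.  For
$k=1$ we have $\|r_1(0)\|=\beta h_{2,1}$, which is positive unless $v$ is an
eigenvector.  Lemma~\ref{l:small} then fails, and no admissible $\delta$ exists if
$\tol<\beta h_{2,1}$.  Proposition~\ref{p:main} has no such restriction.
\end{remark}

We claim no novelty for the arguments of this subsection.  An analogue of
Proposition~\ref{p:rt} for the $\varphi$ function is~\cite[Proposition~5.1]{BKT},
and sharper estimates for small $t$ can be found in~\cite{JAK}.

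\section{Comparison with earlier proofs}
\label{sect:cmp}
Once the two results it quotes are counted, the shortest earlier proof
of~\eqref{main} known to us is the argument of~\cite{PS} together with the Faber
expansion theorem and~\cite[Lemmas~3 and~4]{BC}.  Table~\ref{t:cmp} sets it against
the proof above.

\begin{table}[ht]
\caption{What the two proofs of~\eqref{main} use.  Both start from~\eqref{rk}, the
Hessenberg form of $H_k$ and the exterior conformal map.}
\label{t:cmp}
\centering
\begin{tabular}{p{0.22\linewidth}p{0.41\linewidth}p{0.27\linewidth}}
\hline\hline
task & proof from \cite{PS} and \cite{BC} & present proof\\
\hline
series for the residual
 & Faber expansion theorem, at a matrix argument
 & Cauchy formula\\[1mm]
positivity
 & rectifiable boundary, its normals, boundary values of $\psi^{-1}$
 & Schwarz lemma\\[1mm]
the constant $2$
 & double layer formula for $\Phi_j(H_k)$, norm bound for an integral with a
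   positive matrix density
 & mean of one scalar function\\[1mm]
segments, boundary eigenvalues
 & an additional limiting argument
 & no separate treatment\\
\hline
\end{tabular}
\end{table}

The idea that the constant $2$ comes from the positive Hermitian part of a weighted
resolvent belongs to~\cite{Delyon,B05}; for scalars the bound goes back
to~\cite{KP}.  The function $G$ and the passage from~\eqref{star} to~\eqref{pos}
appear, for $|w|=1$ and domains with analytic boundary, in~\cite{OpenAI,PT}.
In~\cite{OpenAI} the conformal map is first continued across the boundary, and
general convex sets are reached by a smooth outer approximation.  The dilation in
Step~2 is the exterior version of the textbook argument for starlike maps, and
Step~3 is a matrix form of Carath\'eodory's coefficient lemma;
see~\cite[Chapter~2]{Duren} for both.  Joining these two classical arguments in the
open exterior is what makes the boundary analysis unnecessary.

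The recently proved Crouzeix inequality $\|p(H)\|\leqslant2\max_{W(H)}|p|$
(see~\cite{LS,OpenAI} and the references there) does not offer a shortcut.  It is
a deeper result, and applying it to the tail of the Faber series, with
$|\Phi_j|\leqslant2$ on $E$, gives~\eqref{main} with $4$ in place of~$2$.

\section{Conclusions and outlook}
\label{sect:fin}
The residual bound of~\cite{ART} has been proved with the same constant and the
same range of summation, for every compact convex set that contains $W(H_k)$ and is
not a point.  Beyond the conformal map that defines the Faber coefficients, the
proof uses the Cauchy formula, the Schwarz lemma and an average over a circle.  It
yields Beckermann's inequality for matrices along the way.

The Hessenberg form was used only to show that $g_{k1}$ vanishes to order $k-1$ at
infinity.  It would be of interest to see whether the argument can be adapted to
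the shift-and-invert method, where the zeros of the relevant resolvent entry lie
at a finite point.

\end{document}
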